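# Bandit Online Clustering in Arbitrary Dimension: The Price of Polynomial Time Is $M^{5/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-linkage clustering of $M$ Gaussian data sequences (arms) with means in $\mathbb R^d$, under bandit feedback and at a fixed confidence $1-\delta$. The optimal sample complexity is $T^*(\mu)\log(1/\delta)$ to first order, and uniform sampling can lose a factor of order $M$. The algorithms known to approach the optimum search over exponentially many nonconvex programs. We determine how much is lost by requiring polynomial time when the dimension is unrestricted. An algorithm based on the minimum spanning tree is within a factor $O(M^{5/6}\log^2M)$ of the optimum on every instance, with a constant independent of the dimension and of the number of clusters. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves a factor $M^{5/6-\varepsilon}$, even for two clusters in polylogarithmic dimension. In the same confidence regime, unrestricted computation achieves a factor $1+\varepsilon$. The saving over uniform sampling depends on Euclidean geometry: for linkage in the sup norm, the hardness exponent is $1$. The upper bound uses optimal transport and Slepian's inequality. The lower bound uses frameworks built from Reed–Solomon codes.

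**Index Terms.** Multi-armed bandit, single linkage, sample complexity, computational–statistical gap.

## I. Introduction

In data sequence clustering, each item is a source of noisy observations, and items are grouped according to their unknown distributions. In Bandit Online Clustering (BOC), the learner chooses which source to observe next and when to stop. The observations are often high-dimensional, as with images or customer feedback on many products.

Chandran, Reddy and Bhashyam [1] formulated BOC for clusters whose members have different means. The target is the output of the single-linkage algorithm (SLINK) on the true means. They proved an asymptotic lower bound $T^*(\mu)\log(1/\delta)$, which their ATBOC algorithm meets within a factor of two for Gaussian arms. Its test statistic is a minimum over a number of nonconvex programs that is exponential in the cluster size. Their cheaper algorithms, LUCBBOC and BOC-ELIM, have no guarantee relative to $T^*$. Moreover, the first retains the expensive statistic and the second is restricted to $d=1$.

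This leaves open how close to $T^*$ a polynomial-time algorithm can come. We answer the question, up to a factor $M^{o(1)}$, for algorithms that must work in every dimension.

### A. Related Work

When the arms of a cluster share a mean, an asymptotically optimal algorithm is given in [2]. In that model, Thuot et al. [3] showed that bandit feedback removes the computation–information gap of high-dimensional batch clustering, in the minimax sense. Unequal means were treated for $d=1$ and two clusters in [4]. The closest work after [1] is the asymptotically optimal EBC algorithm [5]. It replaces the outer optimization of ATBOC by gradient steps, but still evaluates the inner infimum in every round. Characteristic times such as $T^*$ were developed for best arm identification in [6], and our estimate-then-verify scheme follows [7].

Hardness results are known for bandit learning over specially constructed function classes [8] and for regret lower bounds in Markov decision processes [9]. Whether instance optimality is compatible with polynomial time is asked for reinforcement learning in [10]. Connectivity of points under adversarial displacement is studied in [11]. None of these works bounds the cost of efficiency in the model of [1].

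Our proofs borrow several tools. The bipartite Reed–Solomon configuration in the lower bound is due to Karthik and Manurangsi [12], building on locally dense codes [13]. The use of equilibrium stresses to obstruct expansive motions comes from rigidity theory [14]. The upper bound uses equal-measure power cells [15], Slepian's inequality [16], and a perceptron covering argument as in [17].

### B. Our Contributions

- We prove that approximating $T^*$ within $M^{5/6-\varepsilon}$ is NP-hard in polylogarithmic dimension. We deduce the same sample complexity loss for every efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 1 and 2). For the sup norm, the loss is $M^{1-\varepsilon}$ (Theorem 3).
- We give an explicit allocation, read off the minimum spanning tree, that is within $O(M^{5/6}\log^2M)$ of optimal in every dimension (Theorem 4). The main ingredient is a dimension-free lemma on expansive motions with pinned points (Lemma 2).
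- We turn this allocation into an efficient algorithm that matches the lower bound. The same algorithm, run with the optimal allocation, loses only a factor $1+\varepsilon$ (Theorem 5 and Corollary 1). The gap is therefore purely computational.

### C. Paper Organization and Notation

Section II gives the model and Section III the lower bounds. Sections IV and V present the allocation and the algorithm. Section VI discusses computation, and Section VII concludes. The proofs are in the appendices.

We write $[M]=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm, and $|n|_1=\sum_in_i$ for $n\in\mathbb R_+^M$. The letter $C$ denotes absolute constants that may change from line to line, and $C_\zeta$ depends only on $\zeta$. Throughout, $\ell=\max\{10,\log(2M+1)\}$.

## II. System Model and Preliminaries

### A. Clustering problem setup

There are $M$ arms and a known number $K$ of clusters, with $2\le K<M$. Each pull of arm $i$ returns an independent sample from $\mathcal N(\mu_i,I_d)$.

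Fix a partition of $[M]$ into $K$ nonempty clusters and a configuration $\lambda\in(\mathbb R^d)^M$. A *split* divides one cluster into two nonempty parts, and its *width* is the smallest distance between the parts. As in [1], $d_{\rm INTRA}(\lambda)$ is the largest width of a split, and $d_{\rm INTER}(\lambda)$ is the smallest distance between arms of different clusters.

A configuration $\mu$ is an *instance* if some partition has
$$\Delta:=d_{\rm INTER}(\mu)-d_{\rm INTRA}(\mu)>0 .$$
That partition is unique and is the SLINK output $\mathcal C(\mu)$. Let $\mathrm{Alt}(\mu)$ be the set of instances with a different clustering.

With both distances computed for the partition $\mathcal C(\mu)$,
$$\{\lambda:d_{\rm INTRA}(\lambda)>d_{\rm INTER}(\lambda)\}\subseteq\overline{\mathrm{Alt}(\mu)}\subseteq\{\lambda:d_{\rm INTRA}(\lambda)\ge d_{\rm INTER}(\lambda)\}.\tag{1}$$
The second inclusion follows from the definition. The first holds because its left side is open, and configurations with distinct pairwise distances are dense and are instances.

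### B. Characteristic time and certificates

For $n\in\mathbb R_+^M$, put
$$\|v\|_n^2=\frac12\sum_in_i|v_i|^2,\qquad \psi(n,\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\|\lambda-\mu\|_n^2,\qquad \frac1{T^*(\mu)}=\max_{|w|_1=1}\psi(w,\mu).$$
We call $n$ a *certificate* for $\mu$ if $\psi(n,\mu)\ge1$. By homogeneity, $T^*(\mu)$ is the smallest total $|n|_1$ of a certificate. If $\mathcal C(\mu')=\mathcal C(\mu)$, the triangle inequality gives
$$\big|T^*(\mu')^{-1/2}-T^*(\mu)^{-1/2}\big|\le\max_i|\mu_i'-\mu_i|.\tag{2}$$

### C. Clustering algorithm and performance metric

An algorithm receives $M,K,d,\delta$, pulls arms adaptively, and outputs a partition after $\tau_\delta$ pulls. It is $\delta$-PC (probably correct) if, on every instance, it stops almost surely and errs with probability at most $\delta$. By [1, Theorem 1], such algorithms satisfy $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\ge T^*(\mu)$.

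**Definition 1.** A $\delta$-PC algorithm is *$\alpha(M)$-competitive* if there is a polynomial $p$ such that
$$\mathbb E_\mu[\tau_\delta]\le\alpha(M)\,T^*(\mu)\log\frac1\delta\qquad\text{whenever}\qquad\log\frac1\delta\ge p\Big(M+d+\frac1\Delta+\max_i|\mu_i|\Big).$$

**Definition 2.** An algorithm is *efficient* if it is a randomized Turing machine, with access to the binary digits of the samples, whose time per round is polynomial. The polynomial is in $M$, $d$, $\log(1/\delta)$, the number of pulls so far, and the length of the integer parts of the samples.

*Remark 1.* Definition 1 tolerates any additive overhead that is polynomial in the instance parameters. Some restriction on the overhead is needed for computation to matter. If $\delta\to0$ with the instance fixed, an exponential computation can be spread over the early rounds at no asymptotic cost.

## III. Lower Bound

We reduce from monotone 3-SAT, which is NP-complete [18]. Each clause has three literals, repetitions allowed, that are all positive or all negative.

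**Theorem 1.** Fix an integer $c\ge5$. From any sufficiently large monotone 3-SAT formula, one can construct in polynomial time an integer $B\le M^3$ and an instance $\mu$ with
$$K=2,\qquad d\le(\log M)^{4c},\qquad\Delta=1/M,\qquad\max_i|\mu_i|\le M,$$
such that:

1. if the formula is unsatisfiable, then $T^*(\mu)\le B$;
2. if the formula is satisfiable, then $T^*(\mu)\ge M^{5/6-1/c}B$.

Any polynomial number of digits of $\mu$ can be computed in polynomial time.

*Proof.* See Appendix A. ∎

By (2), the gap survives rounding $\mu$ to rationals, up to a constant factor.

The construction uses about $L^5$ frameworks, each with about $L$ arms, suspended between about $L^3$ shared *anchor* arms. If the formula is unsatisfiable, every small perturbation that changes the clustering must stretch an entire framework. This moves about $L$ anchors by about $L\Delta$, so a weight of about $L^{-3}\Delta^{-2}$ on each anchor detects it. If the formula is satisfiable, about $L^5$ disjoint sets of arms can each change the clustering without moving an anchor. The ratio is about $L^5$, with $M\approx L^6$.

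**Theorem 2.** Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$, no efficient algorithm is $M^{5/6-\varepsilon}$-competitive. This holds even when restricted to $K=2$ and $d\le(\log M)^{O(1/\varepsilon)}$.

*Proof.* See Appendix B. ∎

In the hard instances, one cluster is a single arm whose identity is known from the construction. The difficulty lies in recognizing that few samples suffice to verify the answer.

**Theorem 3.** Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let cluster distances be measured in the sup norm, with Gaussian arms as before. For every $\varepsilon>0$, no efficient algorithm is $M^{1-\varepsilon}$-competitive.

*Proof.* See Appendix C. ∎

## IV. The Tree Certificate and Its Performance

Let $F$ be the union of minimum spanning trees of the clusters of $\mu$. Its longest edge has length $d_{\rm INTRA}$. For an edge $e=\{i,j\}$ of $F$ and an arm $i$, define the gaps
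$$g_e=d_{\rm INTER}-|\mu_i-\mu_j|,\qquad g_i=\min_{j\text{ in another cluster}}|\mu_i-\mu_j|-d_{\rm INTRA}.$$
All gaps are at least $\Delta$. Set
$$n_i^{\rm tree}=32\Big(g_i^{-2}+\sum_{e\in F:\,e\ni i}g_e^{-2}\Big),\qquad H(\mu)=|n^{\rm tree}|_1.\tag{3}$$

**Lemma 1.** The vector $n^{\rm tree}$ is a certificate. Every certificate satisfies $n_i\ge1/(2g_i^2)$ for all $i$. Consequently,
$$\Delta^{-2}\le T^*(\mu)\le H(\mu)\le96M\Delta^{-2}.$$

*Proof.* See Appendix D. ∎

**Theorem 4.** There is an absolute constant $C$ such that, for all $M,K,d$ and every instance,
$$H(\mu)\le CM^{5/6}(\log M)^2\,T^*(\mu).$$

*Proof.* See Appendix F. ∎

*Remark 2.* By Lemma 1, a uniform certificate has total at least $M/(2\Delta^2)$. Take $K=2$, with $M-3$ means at $-1/2$ and the others at $0$, $1$ and $2+\Delta$. Then $H=O(M+\Delta^{-2})$. Thus uniform sampling can lose a factor of order $M$.

To prove Theorem 4, we detach small pieces of a cluster while keeping the heavily sampled arms fixed. A packing argument is not enough, because one arm may touch exponentially many pieces in terms of $d$. The next lemma replaces it. Call a map $\xi:\mathbb R^d\to\mathbb R^d$ *monotone* if $\langle\xi(x)-\xi(y),x-y\rangle\ge0$ for all $x,y$. Moving points along a monotone map decreases no distance.

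**Lemma 2.** Let $\ell\ge10$, and let $A\subset\mathbb R^d$ have between $1$ and $e^\ell$ points. There is a monotone map $\xi$ with $|\xi|\le3\ell$ and the following property. Suppose $a\in A$ and $x_1,\dots,x_m\ne a$, and let $u_j=(x_j-a)/|x_j-a|$. If
$$\langle u_i,u_j\rangle\le\tfrac12+\tfrac1\ell\quad(i\ne j)\qquad\text{and}\qquad\langle\xi(x_j),u_j\rangle<1\quad(j\in[m]),$$
then $m<C_0|A|$, where $C_0=\lceil4e^{17}\rceil$.

*Proof.* See Appendix E. ∎

Thus a single bounded expansive motion pushes away all but $O(|A|)$ of the separated neighbors of each pinned point, in any dimension.

## V. Certificate-Based Bandit Online Clustering (CERT-BOC) and Its Performance

### A. Algorithm Description

A *design* of ratio $\alpha\ge1$ is a measurable map that assigns to each instance a certificate $n(\mu)$ with $|n(\mu)|_1\le\alpha T^*(\mu)$. We call the algorithm TREE-BOC when it uses (3), and OPT-BOC when it uses an optimal certificate.

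Fix $\zeta\in(0,1/8]$, and define
$$b(\gamma)=\sqrt{Md}+\sqrt{2\log\tfrac1\gamma},\qquad\gamma_j=\frac{8^{-j}}{\log(e/\delta)},\qquad A_j=\frac12\max\Big\{\frac{b(2^{-j}\delta)}{1-4\zeta},\frac{b(\gamma_j)}\zeta\Big\}^2.$$

**Algorithm 1 (CERT-BOC).** For phases $j=1,2,\dots$:

1. *Estimation.* Pull each arm $\lceil4^jb(\gamma_j)^2\rceil$ times, and let $\hat\mu$ be the averages of these samples.
2. *Design.* If $\hat\mu$ is not an instance, or $|n(\hat\mu)|_1>\zeta^24^j$, go to the next phase. Otherwise set $n=n(\hat\mu)$.
3. *Sampling rule.* Pull each arm $i$ another $\lceil A_jn_i\rceil$ times, and let $\tilde\mu$ be the averages of the new samples. Arms with $n_i=0$ are ignored.
4. *Stopping and declaration rules.* If $\|\tilde\mu-\hat\mu\|_n\le3\zeta$, stop and output $\mathcal C(\hat\mu)$.

### B. CERT-BOC Algorithm Performance

**Theorem 5.** With a design of ratio $\alpha$, CERT-BOC is $\delta$-PC. Writing $T^*=T^*(\mu)$,
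$$\mathbb E_\mu[\tau_\delta]\le\frac{(1+\zeta)^3}{(1-4\zeta)^2}\,\alpha T^*\log\frac1\delta+C_\zeta M(1+\alpha T^*)\Big(Md+\log(1+\alpha T^*)+\log\log\frac e\delta\Big).$$

*Proof.* See Appendix G. ∎

By Lemma 1 and $\Delta\le2\max_i|\mu_i|$, the second term is at most $\zeta$ times the first once $\log(1/\delta)$ exceeds a polynomial as in Definition 1. Combining Theorems 2, 4 and 5 gives the main result.

**Corollary 1.** For every $\varepsilon>0$:

1. OPT-BOC, with $\zeta$ small enough, is $(1+\varepsilon)$-competitive.
2. TREE-BOC is efficient and $O(M^{5/6}\log^2M)$-competitive, uniformly in $d$ and $K$.
3. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm is $M^{5/6-\varepsilon}$-competitive.

## VI. Implementation Details and Computational Complexity Analysis

TREE-BOC uses $O(d)$ arithmetic operations per sample, and $O(M^2d)$ per phase to compute the distances, the tree and (3). After $t$ pulls there have been $O(\log t)$ phases.

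Finite precision changes only constants. In phase $j$, round the averages to $j+O(\log d)$ binary places, and round (3) upward within a factor of two. The proof of correctness allows any $\hat\mu$, and the analysis allows any threshold in $[2\zeta,4\zeta]$ in step 4.

In contrast, the function $\psi$ used by ATBOC, LUCBBOC and EBC is NP-hard to approximate within any fixed power of $M$. Indeed, the arguments of Appendix A apply to every $\Delta\le1/M$. For the weights $n$ in its Step 5, they give $\psi(n,\mu)\ge1$ in the unsatisfiable case. In the satisfiable case, the displacement in Step 6 gives $\psi(n,\mu)\le M^{1+o(1)}\Delta$.

## VII. Conclusion and Future Directions

When the dimension is unrestricted and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best competitive ratio of efficient single-linkage BOC has exponent exactly $5/6$. A spanning-tree rule attains it. The lower bound is a worst-case statement, and its instances have relative separation $1/M$. Open directions include whether dimension $O(\log M)$ suffices for this exponent, the exponents for other $\ell_p$ norms, and nonparametric arms.

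## Appendix A. Proof of Theorem 1

Let $\nu$ be the number of variables plus the number of clauses. All estimates are for $\nu$ sufficiently large in terms of $c$.

**Step 1: Encoding the formula.** Take symbols $\mathsf s$ and $\mathsf t$, and one symbol for each variable. Form the following $\nu$ cyclic words of length eight.

| Object | Word |
|---|---|
| variable $\mathsf x$ | $\mathsf{s\,x\,t\,x\,s\,x\,t\,x}$ |
| clause $\mathsf x\vee\mathsf y\vee\mathsf z$ | $\mathsf{s\,x\,s\,y\,s\,z\,s\,z}$ |
| clause $\neg\mathsf x\vee\neg\mathsf y\vee\neg\mathsf z$ | $\mathsf{s\,t\,x\,t\,y\,t\,z\,t}$ |

Under a two-coloring of the symbols, a word *alternates* if cyclically consecutive letters always have different colors.

**Claim 1.** The formula is satisfiable if and only if some nonconstant coloring has no alternating word.

*Proof.* The word of $\mathsf x$ alternates exactly when $\mathsf s$ and $\mathsf t$ share a color and $\mathsf x$ has the other. So the nonconstant colorings with no alternating variable word are those in which $\mathsf s$ and $\mathsf t$ differ. For such a coloring, call a variable true if it has the color of $\mathsf s$. A clause word then alternates exactly when the clause is violated. ∎

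**Step 2: The frameworks.** Let $k$ be the least integer with $k^k\ge\nu$, let $\kappa=3k$, and let $q$ be a prime in $[\kappa^c,2\kappa^c]$. Put
$$L=q^k,\qquad Q=q^2,\qquad S=L^2\binom q\kappa,\qquad r=\lceil\log_2S\rceil.$$
Using $\binom q\kappa\ge(q/\kappa)^\kappa$, we have
$$\nu^c\le L\le\nu^{c+o(1)},\qquad q=L^{o(1)},\qquad L^{5-3/c}\le S\le L^5,\qquad2\le r\le\sqrt q.\tag{4}$$

The space has a vertical unit vector $e$ and $2r$ horizontal blocks, indexed by $[r]\times\{0,1\}$. Each block is a copy of $\mathbb R^{\mathbb F_q\times\mathbb F_q}$.

A polynomial over $\mathbb F_q$ has *type I* if its degree is less than $\kappa$, and *type II* if it is monic of degree $\kappa$. There are $L^3$ of each type. An *anchor* is the indicator vector of the graph of such a polynomial, placed in one block. Its squared norm is $q$. Distinct anchors have inner product at most $\kappa$, and at most $\kappa-1$ if they have the same type.

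A framework is indexed by a pair $(f,U)$. Here $f$ is a monic polynomial of degree $\kappa$ with $\kappa$ distinct roots in $\mathbb F_q$, and $U$ is a coset, within the type I polynomials, of those of degree less than $k$. There are $S$ frameworks. Give them distinct labels $z\in\{0,1\}^r$.

The framework $(f,U)$ with label $z$ owns $rL$ disjoint pairs of anchors. For each $i\in[r]$ and $p\in U$, it owns the pair $\{a,b\}$ given by $p$ and $p+f$ in block $(i,z_i)$. No pair belongs to two frameworks. Each pair has $\langle a,b\rangle=\kappa$, so $|a-b|=2w$, where $w^2=(q-\kappa)/2$.

The set $U$ is invariant under adding constants. Hence the average $\bar h$ of the $rL$ midpoints $m=(a+b)/2$ equals $1/(rq)$ on the blocks $(i,z_i)$ and zero elsewhere. In particular, $|\bar h|^2=\langle a,\bar h\rangle=\langle b,\bar h\rangle=1/r$. Define the *hub* of the framework by
$$h=\bar h+\eta e,\qquad\eta=\sqrt{\tfrac9{16}w^2-\kappa+\tfrac1r}.$$
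Since $|m|^2=w^2+\kappa$, distinct midpoints $m,m'$ of the framework satisfy
$$|h-m|=\tfrac54w,\qquad h-m\perp a-b,\qquad\langle h-m,h-m'\rangle\le\tfrac9{16}w^2.\tag{5}$$

For each pair, define the *fork* $y=m+\beta(h-m)$, where $\beta=\frac{8Q}{5(Q^2-1)}$. Draw two *legs* $[a,y]$ and $[b,y]$, and a *spoke* $[y,h]$.

Now scale the picture by $R=(Q^2-1)/w$. Then $|a-m|=Q^2-1$ and $|y-m|=2Q$. So legs have length $Q^2+1$, and spokes have length $\frac54(Q^2-1)-2Q$. Both are integers because $Q$ is odd.

Above each hub erect a vertical *column*. All columns have the same integer length in $[L,L+7]$. Reflect all anchors, legs and spokes in the horizontal hyperplane that bisects the columns, and keep both halves. Each framework now has $4rL$ anchors, and there are at most $8rL^3$ anchors in total. Choose the column length so that the length $J$ of an ascending path from a lower anchor to an upper anchor is divisible by $8$.

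Divide every segment into unit *bars*, and call their endpoints *joints*. The *level* of a joint, in $\{0,\dots,J\}$, is its position on an ascending path.

**Step 3: Geometry of the frameworks.**

**Claim 2.** Two distinct joints that do not form a bar have squared distance at least $1+1/(2q)$.

*Proof.* We first show that segments with a common endpoint meet at an angle whose cosine is at most $\frac12-\frac1{4q}$.

At a fork, all three angles are obtuse, by (5) and $2Q<Q^2-1$. At a hub, two spokes have cosine at most $9/25$ by (5), and each spoke makes an obtuse angle with the column.

At an anchor $a$, two legs have distinct partners $b,b'$ of the same type. Before scaling, $\langle b-a,b'-a\rangle\le q-\kappa-1$ and $|b-a|^2=|b'-a|^2=2(q-\kappa)$. These two directions therefore have cosine at most $\frac12-\frac1{2q}$. The unit vector along each leg is within $2Q/(Q^2-1)\le3/Q$ of the unit vector toward the partner. The cosine thus changes by at most $6/Q\le1/(4q)$.

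It follows that joints at distances $i,j\ge1$ from the common endpoint have squared distance at least $(i-j)^2+ij(1+\frac1{2q})$.

It remains to show that segments with no common endpoint are at distance at least $2$. Before scaling, let $v=\sum_pc_pp$ be a linear combination of at most four distinct lower anchors and at most two distinct lower hubs. We claim that
$$|v|\ge\max_p|c_p|/(rq).\tag{6}$$
For a hub $h$, choose a block that it uses and the other hub does not. Since $4q<q^2$, some coordinate of that block avoids the supports of the four anchors. There $v$ equals $c_h/(rq)$. For an anchor $a$, since $3\kappa<q$, some coordinate of its support avoids the other three anchors. There $v$ equals $c_a$ plus at most two hub terms, each bounded by $|v|$. Hence $|c_a|\le3|v|$, and (6) follows.

Each lower leg or spoke joins the fork of a triple $\{a,b,h\}$ to one member of the triple, which we call its *corner*. Its points are convex combinations of the triple, with coefficient at least $\beta$ on the corner. Two such segments with no common endpoint have different triples and different corners. Distinct triples share at most one point, so one of the two corners is absent from the other triple. By (6), the distance after scaling is at least
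$$\frac{R\beta}{rq}=\frac{8q}{5wr}>2.$$

The point of a column nearest to any lower leg or spoke is its lower hub. So the same bound separates the column from every lower segment with a different corner. Two columns are as far apart as their hubs, and (6) applies again. The upper half is symmetric, and the two halves are at least $L$ apart. ∎

We have $\eta/(\frac54w)\to3/5$. Hence the upward unit vector $u$ of a spoke has vertical component $3/5-o(1)$, and that of a leg has $(6/5-o(1))/Q$. Every bar therefore satisfies
$$\langle u,e\rangle\ge1/Q.\tag{7}$$

**Claim 3.** Suppose a displacement $v$ satisfies $\langle u,v_{\rm top}-v_{\rm bottom}\rangle\ge\epsilon\ge0$ on every bar of one framework. Then its anchors satisfy $\sum_a|v_a|^2\ge rL^3\epsilon^2/Q^2$.

*Proof.* Assign to each bar the force $\phi$ that is the positive multiple of $u$ with vertical component $1$ on the column, $1/(rL)$ on spokes, and $1/(2rL)$ on legs.

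At every joint other than an anchor, the forces below and above have the same sum. At a lower fork, this holds because the two leg directions add up to a multiple of $h-m$. At the lower hub, it holds because the average of $h-m$ is vertical. The upper half is symmetric.

The sum $\sum_{\rm bars}\langle\phi,v_{\rm top}-v_{\rm bottom}\rangle$ therefore reduces to the terms at the anchors. The column contributes at least $L\epsilon$ to this sum, and no bar contributes a negative amount. By (7),
$$L\epsilon\le\frac Q{2rL}\sum_a|v_a|.$$
Apply Cauchy–Schwarz over the $4rL$ anchors. ∎

**Step 4: The instance.** Make $N=\lfloor S/\nu\rfloor$ copies of the $\nu$ words. The symbol $\mathsf s$ is shared by all copies, and the other symbols are private to a copy. Assign one framework to each word, and discard what is unused. Give the joints of level $j$ the letter in position $j\bmod8$, counting from zero. All anchors receive $\mathsf s$, so this is consistent.

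Next we tie together the joints that carry the same symbol. They have an explicit spanning tree with edges of length at most $4Q^2$, for the following three reasons. Each symbol of a word recurs every eight levels along its column. Every joint is within $3Q^2$ of the column of a framework that contains it. Any two lower hubs are within $R\sqrt{2/r}\le Q^2$.

Add $q^2$ new coordinates. In them, give each symbol $\sigma$ a unit vector $f_\sigma$, with pairwise inner products at most $1/2$. The normalized graph indicators of the $L^6$ polynomials of degree less than $6k$ supply enough such vectors. Add the following *wire points*, all carrying the symbol $\sigma$:

- the points $x+tf_\sigma$, for each joint $x$ carrying $\sigma$ and each $t\in\{\frac12,1,\frac32,2\}$;
- the points dividing $[x+2f_\sigma,x'+2f_\sigma]$ into $8Q^2$ equal parts, for each edge $xx'$ of the tree of $\sigma$.

The points of each symbol are now connected by steps of length at most $1/2$.

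For $\sigma\ne\sigma'$ and $t,t'\ge0$, we have $|tf_\sigma-t'f_{\sigma'}|^2\ge\frac34\max(t,t')^2$. Consider a wire point and any point with a different symbol. If $\max(t,t')=2$, their squared distance is at least $3$. Otherwise they lie over distinct joints, and it is at least $1+\frac3{16}$. Together with Claim 2, this shows:
$$\text{two points with different symbols form a bar or are at distance at least }\sqrt{1+1/(2q)}.\tag{8}$$

The joints and wire points are the means of the first cluster. The second cluster is one arm at $o=a_0+(1+\Delta)e'$, where $a_0$ is an anchor in use, $e'$ is a new coordinate vector, and $\Delta=1/M$. Every other point is at least $1/2$ from $a_0$, and hence more than $1.1$ from $o$. Thus $d_{\rm INTRA}=1$ and $d_{\rm INTER}=1+\Delta$.

By (4),
$$L^5\le M\le CSrLQ^4\le L^{6+o(1)},\qquad d\le q^3\le(\log M)^{4c},\qquad\max_i|\mu_i|=O(L).$$
All coordinates are explicit expressions in integers and square roots, so the construction takes polynomial time.

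**Step 5: Unsatisfiable formulas.** Define $n$ as the sum of three weights: $32/\Delta$ on every arm, $32/\Delta^2$ on $o$ and $a_0$, and $16Q^2/(rL^3\Delta^2)$ on every anchor. Then
$$|n|_1\le B:=129Q^2/\Delta^2.$$

Suppose $\mu+v\in\mathrm{Alt}(\mu)$ and $\|v\|_n<1$. Every arm moves by less than $\sqrt\Delta/4$, and $o$ and $a_0$ move by less than $\Delta/4$. Hence $d_{\rm INTER}(\mu+v)\ge1+\Delta/2$. By (1), the first cluster has a split of at least this width.

The split cannot separate points of the same symbol, so it defines a nonconstant coloring of the symbols. Since $\mathsf s$ is shared, the coloring is nonconstant on some copy. By Claim 1, some word alternates, and all bars of its framework cross the split.

For such a bar, put $x=v_{\rm top}-v_{\rm bottom}$. Then $|u+x|^2\ge1+\Delta$ and $|x|^2\le\Delta/4$, so $\langle u,x\rangle\ge3\Delta/8$. Claim 3 gives $\|v\|_n^2\ge\frac12\cdot16\cdot\frac9{64}>1$, a contradiction. So $n$ is a certificate and $T^*\le B$.

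**Step 6: Satisfiable formulas.** Fix one copy and color it as in Claim 1. Give all other symbols the color of $\mathsf s$.

In each word of the copy, select one of the eight steps whose two letters have the same color. Define $\theta_0=0$, and let $\theta_{j+1}-\theta_j$ be $-7$ at the selected step modulo $8$ and $1$ otherwise. Then $|\theta_j|\le7$ and $\theta_J=0$. In the framework of that word, move each joint of level $j$ by $2Q\Delta\theta_je$. No anchor moves.

By (7), each bar with differently colored ends now has length at least $1+2\Delta$. By (8), every other differently colored pair is at distance at least $\sqrt{1+1/(2q)}-28Q\Delta>1+2\Delta$. The arms $o$ and $a_0$ are still $1+\Delta$ apart. By (1), the new configuration lies in $\overline{\mathrm{Alt}(\mu)}$.

Every certificate therefore puts weight at least $2/(14Q\Delta)^2$ on the moved arms. These sets are disjoint for different copies. By (4),
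$$\frac{T^*}B\ge\frac N{98\cdot129\,Q^4}\ge L^{5-4/c-o(1)}\ge M^{5/6-1/c}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

We first show that, for $\delta\le2^{-20}$, every $\delta$-PC algorithm satisfies
$$\mathbb P_\mu(\tau_\delta\le t)<\tfrac13\qquad\text{for every integer }t<\tfrac15T^*(\mu)\log(1/\delta).\tag{9}$$
Suppose the probability is at least $1/3$. The event that the algorithm stops by time $t$ and outputs $\mathcal C(\mu)$ then has probability at least $1/4$ under $\mu$. It has probability at most $\delta$ under each $\lambda\in\mathrm{Alt}(\mu)$. Let $n_i$ be the expected number of pulls of arm $i$ up to time $\min(\tau_\delta,t)$. Lemma 3 gives
$$\psi(n,\mu)\ge\tfrac14\log(1/\delta)-\log2\ge\tfrac15\log(1/\delta).$$
Hence $t\ge|n|_1\ge\frac15T^*\log(1/\delta)$, which proves (9).

Now suppose an efficient algorithm is $M^{5/6-\varepsilon}$-competitive, where we may take $\varepsilon$ small and rational. Apply Theorem 1 with $c=\max\{5,\lceil2/\varepsilon\rceil\}$. Choose $\delta\le2^{-20}$ so that $\log(1/\delta)$ is polynomial in $M$ and meets the condition in Definition 1. Simulate the algorithm on $\mu$ for
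$$t=\lceil3M^{5/6-\varepsilon}B\log(1/\delta)\rceil$$
rounds.

If the formula is unsatisfiable, the algorithm stops with probability at least $2/3$, by Markov's inequality. If it is satisfiable and large, the algorithm stops with probability less than $1/3$, by (9).

The simulation needs polynomially many digits of polynomially many Gaussian variables. These can be generated in polynomial time with total variation error at most $1/100$. Thus monotone 3-SAT is in BPP. ∎

## Appendix C. Proof of Theorem 3

Statements (1) and (9) also hold for the sup norm. Take $N=\nu^c$ copies of the words in Appendix A, with $\mathsf s$ shared. Build a graph whose vertices have heights, as follows.

There are two anchors, at heights $0$ and $8$. For each word, join them by a new path of eight bars through the heights $1,\dots,7$, and assign symbols as before. Chain together the joints of each symbol by new paths of sixteen edges, with linearly interpolated heights. Finally, join the lower anchor to a vertex $o$ at height $-1-\Delta$. There are $M=\Theta(N\nu)$ vertices, and we take $\Delta=1/M$.

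Let $\varrho(x,y)$ be $0$, $0.6$ or $1.2$ according as $x$ and $y$ are equal, adjacent or neither. This is a metric. Give $x$ the mean $(\mathrm{height}(x),(\varrho(x,y))_y)\in\mathbb R^{1+M}$. The sup distance between two means is the larger of their height difference and their $\varrho$-distance. So chain edges have length $0.6$, bars have length $1$, the edge at $o$ has length $1+\Delta$, and all other distances are at least $1.2$.

Suppose the formula is unsatisfiable. Put weight $32/\Delta$ on all arms, and an extra $32/\Delta^2$ on $o$ and the two anchors. As in Step 5, an alternative with $\|v\|_n<1$ stretches all eight bars of some path to length at least $1+\Delta/2$. Only the height coordinate can achieve this. The anchors then move apart by at least $4\Delta$, although each moves by less than $\Delta/4$. This contradiction shows $T^*\le128/\Delta^2$.

If the formula is satisfiable, changing heights by $2\Delta\theta_j$ as in Step 6 gives $T^*\ge N/(98\Delta^2)$.

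The ratio is $\Omega(M^{c/(c+1)})$. Take $c$ large and argue as in Appendix B. ∎

## Appendix D. Proof of Lemma 1

Suppose $\|v\|_{n^{\rm tree}}<1$. Each arm then moves by less than a quarter of every gap that appears in its weight (3). Put $\rho=(d_{\rm INTRA}+d_{\rm INTER})/2$. An edge $e=\{i,j\}$ of $F$ has new length less than $|\mu_i-\mu_j|+g_e/2\le\rho$. Two arms in different clusters at distance $D$ have new distance greater than $D-(D-d_{\rm INTRA})/2\ge\rho$. The clustering is unchanged, so $n^{\rm tree}$ is a certificate.

Next fix an arm $i$. Let $j$ be its nearest arm in another cluster, and put $D=|\mu_i-\mu_j|$ and $\theta=d_{\rm INTRA}$.

Suppose $\theta>0$, and fix a split of width $\theta$. Move $\mu_i$ straight toward $\mu_j$, to the point $\lambda_i$ at distance $x\in(0,\theta^2/D)$ from $\mu_j$. If $i$ belongs to the split cluster and $a$ is on the other side of the split, then
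$$|\lambda_i-\mu_a|^2=\tfrac xD|\mu_i-\mu_a|^2+\big(1-\tfrac xD\big)|\mu_j-\mu_a|^2-x(D-x)\ge\theta^2-xD+x^2>x^2.$$
All other distances across the split remain at least $\theta>x$. By (1), the new configuration lies in $\overline{\mathrm{Alt}(\mu)}$. As $x\uparrow\theta^2/D$, the movement tends to $D-\theta^2/D\le2g_i$.

If $\theta=0$, move $\mu_i$ onto $\mu_j$, a distance of $g_i$. If the cluster of $i$ is a singleton, also move an arm other than $j$ in a nonsingleton cluster by an arbitrarily small amount. Then $d_{\rm INTRA}>0=d_{\rm INTER}$.

In both cases every certificate has $\frac12n_i(2g_i)^2\ge1$. At least two arms have $g_i=\Delta$, so $T^*\ge\Delta^{-2}$. The bound on $H$ follows from (3). ∎

## Appendix E. Proof of Lemma 2

Let $s=|A|$ and $Y\sim\mathcal N(0,I_d)$. By Lemma 5, there are numbers $h_a$ such that each of the closed convex sets
$$V_a=\{y:\langle y,a\rangle-h_a\ge\langle y,b\rangle-h_b\text{ for all }b\in A\}$$
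has Gaussian measure $1/s$.

A closed convex set at distance $\rho>0$ from the origin lies in a half-space of measure at most $e^{-\rho^2/2}$. Hence
$$\text{a closed convex set of Gaussian measure at least }e^{-4\ell}\text{ contains a point of norm at most }3\sqrt\ell.\tag{10}$$
Define
$$\Phi(x)=\sup\{h_b+\langle y,x-b\rangle:\ b\in A,\ y\in V_b,\ |y|\le3\sqrt\ell\}.$$
By (10), the supremum is over a nonempty set. The function $\Phi$ is convex and $3\sqrt\ell$-Lipschitz. The definition of $V_b$ gives $\Phi(a)\le h_a$ for every $a\in A$.

Let $\xi(x)$ be $\sqrt\ell$ times any subgradient of $\Phi$ at $x$. Then $\xi$ is monotone and $|\xi|\le3\ell$. For $y\in V_a$ with $|y|\le3\sqrt\ell$,
$$\langle\xi(x),x-a\rangle\ge\sqrt\ell\,\big(\Phi(x)-\Phi(a)\big)\ge\sqrt\ell\,\langle y,x-a\rangle.\tag{11}$$

Suppose the conclusion fails at $a$, and keep exactly $m=C_0s$ of the points. Put $t=\ell^{-1/2}$ and $\varrho=\frac12+\frac1\ell$. Let $Z_0,\dots,Z_m$ be independent standard normal variables. Apply Lemma 4 to compare $\langle Y,u_j\rangle$ with $\sqrt{1-\varrho}\,Z_j-\sqrt\varrho\,Z_0$. This gives
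$$\mathbb P\Big(\max_j\langle Y,u_j\rangle\le t\Big)\le\mathbb P\Big(\max_{j\ge1}Z_j\le\sqrt{\tfrac{\varrho}{1-\varrho}}\,Z_0+\tfrac t{\sqrt{1-\varrho}}\Big).$$

Since $\ell\ge10$, we have $1\le\sqrt{\varrho/(1-\varrho)}\le1+2.5/\ell$ and $(1-\varrho)^{-1/2}\le2$. So on the event $|Z_0|\le2\sqrt\ell$, the threshold on the right is at most $Z_0+7t$.

At a point $z\le2\sqrt\ell+7t$, the ratio of the density of $Z_0+7t$ to that of $Z_0$ is $e^{7tz-49t^2/2}\le e^{17}$. By symmetry, $\mathbb P(\max_{j\ge1}Z_j\le Z_0)=1/(m+1)$. Therefore
$$\mathbb P\Big(\max_j\langle Y,u_j\rangle\le t\Big)\le\frac{e^{17}}{m+1}+2e^{-2\ell}\le\frac1{2s}.$$

Since $V_a$ has measure $1/s$, a union bound gives an index $j$ such that $V_a\cap\{y:\langle y,u_j\rangle\ge t\}$ has measure at least $1/(2sm)$. Here $2sm\le2C_0e^{2\ell}\le e^{4\ell}$. By (10), this set contains a point of norm at most $3\sqrt\ell$. By (11), $\langle\xi(x_j),u_j\rangle\ge\sqrt\ell\,t=1$, a contradiction. ∎

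## Appendix F. Proof of Theorem 4

The ratio $H/T^*$ is invariant under scaling, so assume $d_{\rm INTER}=1$. Let $M_0$ be the number of arms in nonsingleton clusters.

**Step 1: Reduction to a single cluster.** Let $n$ be an optimal certificate, and let $i_0,j_0$ be arms of different clusters at distance $1$. Put $\omega_{i_0}=\omega_{j_0}=n_{i_0}+n_{j_0}$, and $\omega_i=n_i$ for the other arms. Then $|\omega|_1\le2T^*$.

If a displacement $v$ is supported on one cluster and gives that cluster a split of width greater than $1$, then
$$\sum_i\omega_i|v_i|^2\ge2.\tag{12}$$
Indeed, at most one of $i_0,j_0$ is in that cluster. If one is, give the other the same displacement. Their distance remains $1$, so (1) applies.

**Step 2: We show that $T^*\ge M_0^{1/3}/36$.** Put $R=M_0^{1/3}$.

Suppose all clusters have diameter at most $4R$. Moving any of the $M_0$ arms by $6R$ creates a split of width at least $2R>1$. By (12), $2T^*\ge2M_0/(6R)^2=R/18$.

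Otherwise, two arms of one cluster are more than $4R$ apart. They are separated by at least $R$ disjoint parallel open slabs of width $2$. Fix one slab and move the arms of the cluster inside it to the nearer face. Each moves by at most $1$, and this creates a split of width at least $2$. By (12), each slab has weight at least $2$, so $T^*\ge R$.

**Step 3: Counting small gaps.** Fix $g\in[\Delta,1]$, and let $G\ge1$ be the number of edges of $F$ with $g_e\le g$. Put $W=g^2T^*$, which is at least $1$ by Lemma 1. Steps 3–5 prove that
$$G\le C\ell^2M^{5/6}\sqrt W.\tag{13}$$

Let $L=2M_0/G\ge2$. If $gL>1/(120\ell^2)$, then Step 2 gives
$$G<240\ell^2gM_0\le1440\,\ell^2M_0^{5/6}\sqrt W.$$
So assume $gL\le1/(120\ell^2)$.

Delete the $G$ edges from $F$. At least $G$ of the resulting components are proper subsets of their clusters. They are disjoint sets among the $M_0$ arms, so at least $G/2$ of them have at most $L$ arms. Call these components *pieces*, and let $N\ge G/2$ be their number.

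Each piece has diameter at most $L$. It is also at distance at least $1-g$ from every arm outside it. For an arm of the same cluster, this holds because the tree path to it contains a deleted edge, and no edge on a minimum spanning tree path is longer than the distance between the ends of the path.

Put $\sigma=1/(3\ell)$, so that $g\le\sigma$. A *contact* of a piece $P$ is a pair $(x,a)$, where $x\in P$, the arm $a\notin P$ is in the same cluster, and $|\mu_x-\mu_a|\le1+\sigma$. Let $u_{xa}$ be the unit vector along $\mu_x-\mu_a$. For a contact, $u_{xa}$ is within $\sigma$ of $\mu_x-\mu_a$. Hence contacts $(x,a)$ and $(x',a)$ of different pieces satisfy $|u_{xa}-u_{x'a}|\ge1-3\sigma$, and so
$$\langle u_{xa},u_{x'a}\rangle\le\tfrac12+\tfrac1\ell.\tag{14}$$

**Step 4: Detaching a piece.** Let $\xi$ be any monotone map with $|\xi|\le3\ell$. For a piece $P$, define
$$X_P=\{a:\langle\xi(\mu_x),u_{xa}\rangle<\tfrac12\text{ for some contact }(x,a)\text{ of }P\}.$$
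Fix $x_0\in P$. Set
$$v_i=3g\big(\mu_i-\mu_{x_0}+4L\,\xi(\mu_i)\big)\qquad\text{for }i\in P\cup X_P,$$
and $v_i=0$ otherwise. Then $|v_i|\le3g(2L+12L\ell)\le40gL\ell\le\sigma$.

Let $x\in P$, and let $a$ be in the rest of its cluster. Their new distance is at least the component of their new difference along $u_{xa}$. There are three cases.

- If $a\in X_P$, monotonicity gives a distance of at least $(1+3g)(1-g)>1$.
- If $a\notin X_P$ and $(x,a)$ is a contact, the distance is at least $1-g+3g(-L+2L)>1$.
- Otherwise, the distance exceeds $1+\sigma-|v_x|\ge1$.

So (12) applies. With the probability measure $p=\omega/|\omega|_1$ on the arms, it yields
$$p(P)+p(X_P)\ge\frac1{1600L^2\ell^2W}.\tag{15}$$

**Step 5: Choosing the map.** We apply Lemma 2 to a random sample of arms. Since the map will depend on the sample, we first cover the possible sets $X_P$ by a small fixed family.

For $x$ in a piece, let $\mathcal Y_x$ be the set of sums of at most $144\ell^2$ vectors $\pm u_{xa}/4$, where $(x,a)$ ranges over contacts and repetitions are allowed. Then $|\mathcal Y_x|\le(2M+1)^{144\ell^2}\le e^{144\ell^3}$. Every $z$ with $|z|\le3\ell$ has some $y\in\mathcal Y_x$ with
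$$|\langle z-y,u_{xa}\rangle|\le\tfrac14\qquad\text{for all contacts }(x,a).\tag{16}$$
To find it, start from $y=0$. Whenever (16) fails, add $\pm u_{xa}/4$ with the sign of the violation. Each step lowers $|z-y|^2$ by at least $1/16$, so at most $144\ell^2$ steps occur.

A *test set* is a set of the form
$$\{a:\langle y_x,u_{xa}\rangle<\tfrac34\text{ for some contact }(x,a)\text{ of }P\},$$
where $P$ is a piece and $y_x\in\mathcal Y_x$ for each $x\in P$. There are at most $Me^{144L\ell^3}<e^{145L\ell^3}$ test sets.

Draw $s=\lceil10^6L^3\ell^5W\rceil$ arms independently from $p$. Let $S(X)$ count the draws that fall in $X$. Then $\mathbb Ee^{-S(X)}\le e^{-sp(X)/2}$. By Markov's inequality and a union bound, there is an outcome for which
$$s\,p(X)\le2S(X)+290L\ell^3\qquad\text{for every test set }X.\tag{17}$$
Fix this outcome. Let $A$ be the set of means of the drawn arms, so that $|A|\le\min(s,M)$. Take $\xi$ from Lemma 2.

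For each piece $P$, approximate the vectors $\xi(\mu_x)$ as in (16), and let $X_P'$ be the resulting test set. Then $X_P\subseteq X_P'$. Moreover, each $a\in X_P'$ has a contact $(x,a)$ of $P$ with $\langle\xi(\mu_x),u_{xa}\rangle<1$.

By (14) and Lemma 2, a drawn arm lies in $X_P'$ for fewer than $C_0s$ pieces. Thus $\sum_PS(X_P')\le C_0s^2$. Summing (15) over the disjoint pieces and using (17), we obtain
$$\frac N{1600L^2\ell^2W}\le1+2C_0s+\frac{290NL\ell^3}s.$$
By the choice of $s$, the last term is at most half of the left side. Hence
$$G\le2N\le C\ell^7L^5W^2.$$
Substituting $L\le2M/G$ gives $G\le C\ell^{7/6}M^{5/6}W^{1/3}$. Since $W\ge1$, this proves (13).

**Step 6: Summation.** Let $\Gamma=C\ell^2M^{5/6}$ be the coefficient in (13), and let $g_{(j)}$ be the $j$-th smallest edge gap. Then $j\le\Gamma g_{(j)}\sqrt{T^*}$. Also $g_{(j)}^{-2}\le\Delta^{-2}\le T^*$. Therefore
$$\sum_{e\in F}g_e^{-2}\le T^*\sum_{j\ge1}\min\{1,\Gamma^2/j^2\}\le2\Gamma T^*.$$
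Lemma 1 gives $\sum_ig_i^{-2}\le2T^*$. By (3), $H\le(64+128\Gamma)T^*$. ∎

## Appendix G. Proof of Theorem 5

Conditionally on step 1 of phase $j$, we can write $\|\tilde\mu-\mu\|_n\le|Z|/\sqrt{2A_j}$ for a standard Gaussian vector $Z\in\mathbb R^{Md}$. Gaussian concentration gives $\mathbb P(|Z|\ge b(\gamma))\le\gamma$.

*Correctness.* If $\mathcal C(\hat\mu)\ne\mathcal C(\mu)$, then $\|\mu-\hat\mu\|_n\ge1$, because $n$ is a certificate for $\hat\mu$. Stopping then forces $\|\tilde\mu-\mu\|_n\ge1-4\zeta$, and hence $|Z|\ge b(2^{-j}\delta)$. Summing over $j$, the error probability is at most $\delta$.

*Good phases.* Call phase $j$ *good* if $\max_i|\hat\mu_i-\mu_i|\le2^{-j}$ and $|Z|\le b(\gamma_j)$. A phase fails to be good with probability at most $2\gamma_j$.

Suppose a good phase reaches step 3. Then $\|\hat\mu-\mu\|_n\le2^{-j}\sqrt{|n|_1}\le\zeta$ and $\|\tilde\mu-\mu\|_n\le\zeta$. So $\mathcal C(\hat\mu)=\mathcal C(\mu)$, and the algorithm stops. Also $T^*(\hat\mu)\le|n|_1\le\zeta^24^j$, that is, $2^{-j}\le\zeta T^*(\hat\mu)^{-1/2}$. By (2),
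$$|n|_1\le\alpha T^*(\hat\mu)\le(1+\zeta)^2\alpha T^*.\tag{18}$$

Let $j_0\ge1$ be the least integer with $\zeta^24^{j_0}\ge4\alpha T^*$. In a good phase $j\ge j_0$, Lemma 1 gives $2^{-j}\le(T^*)^{-1/2}/16\le\Delta/16$. So $\hat\mu$ is an instance with the correct clustering, and (2) gives $T^*(\hat\mu)\le4T^*$. The phase therefore reaches step 3, and the algorithm stops. In particular, a phase $j>j_0$ is reached with probability at most $2\gamma_{j-1}\le16\cdot8^{-j}$, and $\tau_\delta<\infty$ almost surely.

*Sample complexity.* Put $B_j=Md+j+\log\log(e/\delta)$. Then $b(\gamma_j)^2\le CB_j$ and
$$A_j\le a+C_\zeta B_j,\qquad\text{where }a=\frac{1+\zeta}{(1-4\zeta)^2}\log\frac1\delta.$$
Phase $j$ thus uses at most $C_\zeta M4^jB_j$ pulls, plus $a|n|_1$ if it reaches step 3.

Summed over the phases reached, the first part has expectation at most $C_\zeta M4^{j_0}B_{j_0}$. Here $4^{j_0}\le C_\zeta(1+\alpha T^*)$.

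For the second part, at most one good phase reaches step 3. By (18), it contributes at most $(1+\zeta)^2\alpha T^*a$. The other phases contribute at most $\sum_j2\gamma_j4^ja\le C$ in expectation. Adding these bounds proves the theorem. ∎

## Appendix H. Auxiliary Results

**Lemma 3** ([19, Lemma 1]). Let $\sigma$ be a bounded stopping time, and let $E$ be an event determined by time $\sigma$. Let $n_i$ be the expected number of pulls of arm $i$ up to $\sigma$ under $\mu$. Then, for every $\lambda$,
$$\|\lambda-\mu\|_n^2\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_\lambda(E)\big)\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_\lambda(E)}-\log2,$$
where $\mathrm{kl}$ is the binary relative entropy.

**Lemma 4** (Slepian [16]). Let $X$ and $X'$ be centered Gaussian vectors with $\mathbb EX_i^2=\mathbb EX_i'^2$ and $\mathbb EX_iX_j\le\mathbb EX_i'X_j'$ for all $i,j$. Then $\mathbb P(\max_iX_i\le t)\le\mathbb P(\max_iX_i'\le t)$ for every $t$.

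**Lemma 5** (cf. [15]). For every finite nonempty $A\subset\mathbb R^d$, there are numbers $h_a$ for which the sets $V_a$ of Appendix E all have standard Gaussian measure $1/|A|$.

*Proof.* The convex function $h\mapsto\mathbb E\max_a(\langle Y,a\rangle-h_a)$ is at least $\max_a(-h_a)$. It therefore attains its minimum on the subspace $\sum_ah_a=0$. Ties in the maximum have probability zero, so the function is differentiable, with partial derivatives $-\mathbb P(Y\in V_a)$. At the minimizer these derivatives are equal, and they sum to $-1$. ∎
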